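# Proximal random reshuffling recovers sparse supports from fewer measurements than the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal gradient algorithm with random reshuffling (PG-RR) applies one proximal operator per epoch. With a constant step size it is biased away from the minimizer. We show that in compressed sensing this bias can improve recovery. For an $s$-sparse signal in $\mathbb R^d$ and $n$ Gaussian measurements, the exact $\ell_1$-regularized minimizer needs $n\approx2s\log d$ to have the correct signs. We prove that PG-RR with step size $\gamma$ obeys the same law with $n$ replaced by $N=d(e^{\gamma n}-1)^2/(e^{\gamma^2nd}-1)$. The constant is sharp for steps of order $1/d$, and for all larger steps if the data order is fixed. The best step is $1/d$, with threshold $n=d\log(1+2s\log d/d)$. We also show that applying the proximal operator after every third epoch, with a deliberately unstable step, gives a dimension-free linear rate from $O(s\log(ed/s))$ measurements. This rate is stable under gradient and proximal errors.

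**Keywords** proximal operator, random reshuffling, compressed sensing, support recovery, sharp threshold, inexact computation

## 1 Introduction

A sparse signal $x^\circ\in\mathbb R^d$ observed through $y_i=\langle a_i,x^\circ\rangle+w_i$ is commonly estimated by the Lasso,

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^nf_i(x)+\lambda\|x\|_1,\qquad f_i(x)=\tfrac12(\langle a_i,x\rangle-y_i)^2. \tag{1}$$

Jiang, Fang, Zeng, Sun and Chen [1] take this problem as the main application of PG-RR and its inexact version IPG-RR. These methods pass through the shuffled data by gradient steps and then apply a single proximal operator, a placement studied earlier by Mishchenko et al. [2].

The bound in [1] contains a term that persists at a constant step size even when the gradients have no variance. Such a term also appears in the last-iterate bounds of Liu and Zhou [3], and Li [4] proved it unavoidable. All these results compare the iterates with the minimizer. The experiments in [1], however, measure the distance to the *signal*. This suggests a different question: does the bias of PG-RR make it a worse estimator of the signal's support than the Lasso, or a better one?

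The benchmark is Wainwright's theorem [5], which places the threshold for signed support recovery by (1) at $n=2s\log(d-s)$ for Gaussian measurements. Jia and Rohe [6] showed that explicitly preconditioning the data can improve sign recovery. De Sa et al. [7] studied shuffled passes over Gaussian data without a regularizer.

The closest algorithmic work is that of Jeong and Needell [8], who combine reshuffled Kaczmarz passes with hard thresholding. For orthogonal rows, they observe that a pass equals a full gradient step. For sub-Gaussian rows, they use a very small inner step and then extrapolate the whole pass by a factor of at least $d^{3/2}$. They do not give a support recovery threshold. Table 1 compares these results with ours.

**Table 1** Related results.

| Reference | Method | Guarantee |
|---|---|---|
| [1–4] | One proximal step per epoch | Error relative to the minimizer |
| [5] | Exact Lasso | Sign threshold $n=2s\log(d-s)$ |
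| [8] | Reshuffling, extrapolation, hard thresholding | Linear rate for $n\gtrsim s\log(d/s)\log^2n$ |
| This paper | PG-RR | Sign threshold $n=d\log(1+2s\log d/d)$ |
| This paper | IPG-RR with three passes | Linear rate for $n\gtrsim s\log(ed/s)$, $d\gtrsim n$ |

Our contributions are as follows.

(1) We determine the effective sample size $N$ of PG-RR. Above the threshold $N=2s\log d$, PG-RR converges linearly without selecting a false coordinate. Below it, no weight and no starting point can maintain the correct signs. Remark 2 states the range in which the two constants match.

(2) We deduce that PG-RR recovers supports that the exact minimizer of (1) misses for every $\lambda>0$.

(3) We show that three divergent passes combine into one long gradient step. This gives a dimension-free rate without extrapolation, including under inexact computation.

Section 2 states the results, and Sections 3 and 4 prove them. Section 5 evaluates the threshold, and Section 6 concludes.

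**Notations and preliminaries.** The matrix $A$ has rows $a_i^{\mathrm T}$. We write $\Pi_U$ for orthogonal projection, $\mathbb R^S$ for the vectors supported on $S$, and $P_{IJ}$ for a submatrix. The map $\mathrm{soft}_\tau$ is the proximal operator of $\tau\|\cdot\|_1$. "W.h.p." means with probability tending to one. Positive constants $c,C$ may change from line to line. We use the following standard facts; see [9, 10] for background.

- **(F1)** For independent standard normals $\zeta_j$ and $b_j\ge0$, we have $|\sum b_j(\zeta_j^2-1)|\le2\|b\|\sqrt\omega+2\|b\|_\infty\omega$ with probability at least $1-2e^{-\omega}$.
- **(F2)** The singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$, lie within $\sqrt k+\omega$ of $\sqrt m$ with probability at least $1-2e^{-\omega^2/2}$.
- **(F3)** The unit sphere of $\mathbb R^k$ has a $\rho$-net of size at most $(1+2/\rho)^k$. The norm of a bilinear or quadratic form is at most twice its largest absolute value on $1/4$-nets.
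- **(F4)** If $X$ is a sum of conditionally centered Gaussian increments with total conditional variance $V$, then $\mathbb P(|X|>\omega,\ V\le V_0)\le2e^{-\omega^2/(2V_0)}$.
- **(F5)** If $q$ is uniform on the unit sphere of $\mathbb R^m$, then $\mathbb P(\|q\|_\infty>\omega)\le2me^{-m\omega^2/2}$, and $\|q\|_\infty\sqrt{m/(2\log m)}\to1$ in probability.

## 2 Problem description and algorithm design

Throughout, the $a_i$ are independent $\mathcal N(0,I_d)$ vectors, so the components have smoothness constant $L\approx d$. The data orders are independent of the data. They are either reshuffled in every epoch or fixed once.

### 2.1 PG-RR algorithm

**Assumption 1.** The parameters depend on $d\to\infty$ and satisfy the following.

(1) The signal $x^\circ$ is deterministic, with support $S$ of size $s$. Moreover, $\log d\le s=o(n)$ and $ns=o(d^2)$.

(2) The noise $w\sim\mathcal N(0,\sigma^2I_n)$ is independent of $A$.

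(3) The step size is deterministic, and $\gamma\ge c_0/d$ for a fixed $c_0>0$.

No upper bound is placed on $\gamma$. Algorithm 1 is the method of [1, 2], with a weight that may decrease as in homotopy methods [11].

> **Algorithm 1** PG-RR.
>
> For $t=0,\dots,T-1$:
> 1. Take a permutation $\pi$ of $\{1,\dots,n\}$ and set $x_t^0=x_t$.
> 2. For $i=1,\dots,n$, set $x_t^i=x_t^{i-1}-\gamma\nabla f_{\pi_i}(x_t^{i-1})$.
> 3. Set $x_{t+1}=\mathrm{soft}_{n\gamma\lambda_t}(x_t^n)$.

Put

$$h=n\gamma,\quad\theta=\gamma^2nd,\quad\alpha=e^{-h},\quad\nu=1-\alpha,\quad\beta^2=\alpha^2(e^\theta-1),$$

and define the *effective sample size*

$$N=\frac{d\nu^2}{\beta^2}=d\,\frac{(e^{\gamma n}-1)^2}{e^{\gamma^2nd}-1}. \tag{2}$$

Note that $h\le\theta/c_0$ and $1\le h/\nu\le1+h$.

**Theorem 1.** Let Assumption 1 hold and fix $\kappa\in(0,1)$. There are $\delta,C_1>0$, depending only on $\kappa$ and $c_0$, with the following property. Let $T\le d$. Put $\ell=\log(d(1+\nu T))$ if $\gamma=O(1/d)$ or the order is fixed, and $\ell=\log(dT)$ otherwise. Suppose that

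$$N\ge(2+\kappa)s\ell.$$

Start from $x_0=0$ and use the deterministic weights $\lambda_t=\max\{\lambda,(1-\delta\nu/2)^t\lambda_0\}$, where

$$\lambda_0\ge\max\{\lambda,\|x^\circ\|/\sqrt s\},\qquad\lambda\ge C_1\sigma\sqrt{\ell/\min\{N,d\}}.$$

Then w.h.p., for all $t\le T$,

$$\operatorname{supp}x_t\subseteq S,\qquad\|x_t-x^\circ\|\le2(1+h)\sqrt s\,\lambda_t. \tag{3}$$

In particular, the signs are correct once the bound in (3) is below $\min_{j\in S}|x_j^\circ|$.

A converse that allows every starting point must concern several epochs, since a run could start at $x^\circ$. We use the window length

$$W=1+\big\lceil4(\nu^{-1}+\sqrt{d/n})\log d\big\rceil.$$

Under Assumption 1, $W=o(d)$. If $n\gtrsim d$, then $W=O(\log d)$.

**Theorem 2.** Let Assumption 1 hold with $\sigma=0$, and let $N\le(2-\kappa)s\log d$ for a fixed $\kappa\in(0,1)$. W.h.p. there is no pair $(x_0,\lambda)$ with $\lambda>0$, even one depending on the data, for which Algorithm 1 with $\lambda_t\equiv\lambda$ satisfies $\operatorname{sign}x_t=\operatorname{sign}x^\circ$ for all $0\le t\le W$.

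Say that PG-RR *identifies* $x^\circ$ if, from some deterministic epoch $t_0$ on, the weight is a positive constant and w.h.p. the signs are correct for $t_0\le t\le t_0+W$.

**Corollary 1.** Let Assumption 1 hold with $\sigma=0$ and $\|x^\circ\|/\min_{j\in S}|x^\circ_j|\le d^{O(1)}$. Fix $\kappa\in(0,1)$ and put

$$n_\pm=d\log\Big(1+\frac{(2\pm\kappa)s\log d}{d}\Big).$$

(a) If $n\ge n_+$, then PG-RR with $\gamma=1/d$, $x_0=0$ and suitable weights identifies $x^\circ$.

(b) If $n\le n_-$, then PG-RR does not identify $x^\circ$ for any $\gamma\ge c_0/d$, any weights or any starting point.

(c) If $n\le(2-\kappa)s\log d$, then w.h.p. no minimizer of (1), for any $\lambda>0$, has the signs of $x^\circ$.

**Remark 1.** Part (c) is the noiseless form of the converse in [5], included for comparison. For small $\kappa$, parts (a) and (c) overlap when $s\log d\gtrsim d$. At $n=d/2$, PG-RR identifies supports about 30% larger than the Lasso does, and at $n=d$ about 72% larger. For $s=d/\sqrt{\log d}$, the threshold falls from $2d\sqrt{\log d}$ to about $\frac12d\log\log d$. For $s\log d=o(d)$ the two thresholds agree to first order.

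This compares PG-RR with the objective it is meant to minimize. It is not a claim of optimality among estimators: without noise, basis pursuit needs only $O(s\log(ed/s))$ measurements [10].

**Remark 2.** For signals as in Corollary 1, identification through Theorem 1 takes $T=O(\nu^{-1}\log d)+W$ epochs. If $\gamma d\le4$, then $\nu\sqrt{d/n}\le2$. If $\gamma d\ge4$ and $N\ge1$, then (6) below gives $\nu\sqrt{d/n}\le\sqrt\theta=O(\sqrt{\log d})$. Thus $\nu T=d^{o(1)}$.

Consequently $\ell\sim\log d$, and Theorems 1 and 2 match, whenever $\gamma=O(1/d)$, the order is fixed, or $n\ge d^{1-o(1)}$. In the remaining case they differ by a factor of at most two.

### 2.2 IPG-RR algorithm with an odd number of passes

When $n\ll d$, the rate $\nu$ in Theorem 1 is small. Indeed, (6) gives $\nu\le\sqrt{\theta n/d}=O(\sqrt{n\log d/d})$. Applying the proximal operator less often removes this dependence on the dimension.

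> **Algorithm 2** IPG-RR with $k$ passes, $k\ge3$ odd.
>
> Set $\mu=(d/n-1)^{1/k}$, $\gamma=(1+\mu)/d$ and $x_0=0$. For $t=0,\dots,T-1$:
> 1. From $x_t$, make $k$ shuffled passes of updates $x\leftarrow x-\gamma(\nabla f_i(x)+e)$, where each $e$ is an arbitrary error. Call the result $\hat x_t$.
> 2. Let $x_{t+1}$ minimize $\frac12\|x-\hat x_t\|^2+\lambda_t\|x\|_1$ to within $\varepsilon_t$.

Let $\bar e_t$ be $1/n$ times the sum of the norms of the gradient errors in round $t$. The next result does not use Assumption 1.

**Theorem 3.** There are absolute constants $c,C>0$ such that the following holds. Suppose that

$$n\ge Cs\log(ed/s),\qquad k(d/n)^{1/k-1/2}\le c.$$

With probability at least $1-CkTe^{-cn}$, Algorithm 2 satisfies

$$\|x_{t+1}-x^\circ\|\le10\sqrt s\,\lambda_t\qquad(0\le t<T)$$

simultaneously for all $s$-sparse $x^\circ$, all $w$, all errors, and all positive weights with

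$$\lambda_0\ge\frac{\|x^\circ\|}{\sqrt s},\qquad\lambda_{t+1}\ge\frac{\lambda_t}2,\qquad\sqrt s\,\lambda_t\ge C\Big(\frac{\|w\|}{\sqrt n}+\gamma d\,\bar e_t+\sqrt{\varepsilon_t}\Big). \tag{4}$$

**Remark 3.** For $k=3$ the second hypothesis says only that $d/n$ exceeds a constant. Without noise or errors, the bound then halves every three epochs. The step is about $(d/n)^{1/3}/L$, far above the stability limit $2/L$. Each pass multiplies the residual by about $-\mu$, so $k$ must be odd for the combined step to point downhill.

A full-gradient method attains the same order of convergence. Theorem 3 attains it by in-place updates, with no accumulated gradient or stored iterate.

## 3 Theoretical analysis of PG-RR algorithm

A pass maps the error $v=x-x^\circ$ to $Pv+u$. Here $P$ is the ordered product of the matrices $I-\gamma a_ia_i^{\mathrm T}$, and $u$ is linear in $w$. The pairs $(P_t,u_t)$ of different epochs are dependent, but all have the same law. We use only union bounds across epochs, together with the following symmetry.

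**(R)** Applying one rotation of $\mathbb R^{S^c}$ to all rows of $A$ preserves the law of the data. It fixes every $P_{t,SS}$ and $u_{t,S}$, and it multiplies every $P_{t,S^cS}$ and $u_{t,S^c}$ on the left by that rotation.

When proving limits, we pass to subsequences freely. Put $\eta=\sqrt{s/n}$. We first observe that

$$N/s\to\infty\quad\Longrightarrow\quad(1+\theta)\eta\to0. \tag{5}$$

If $\gamma d\le4$, this follows from $\theta\eta\le16\sqrt{ns}/d$. If $\gamma d\ge4$, then $2h\le\theta/2$, and it follows from

$$N\le\frac{dh^2e^{2h}}{e^\theta-1}\le\frac{n\theta e^{\theta/2}}{e^\theta-1}\le Cne^{-\theta/4}. \tag{6}$$

The main lemma says that a pass retains a fraction $\alpha$ of a vector and scatters a part of relative norm $\beta$ over all directions.

**Lemma 1.** Let Assumption 1 hold and $(1+\theta)\eta\to0$. Fix subspaces $U,V$ of dimension at most $s$. With probability at least $1-Ce^{-4s}$,

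$$\|\Pi_U(P-\alpha I)v\|\le C\beta\sqrt{s/d}\,\|v\|\qquad(v\in V), \tag{7}$$

$$\|Pv\|^2=\big(\alpha^2+(1+o(1))\beta^2\big)\|v\|^2\qquad(v\in V), \tag{8}$$

$$\|P_{S^cS}v\|=(1+o(1))\beta\|v\|\qquad(v\in\mathbb R^S), \tag{9}$$

$$\|u\|\le Ch\sigma\sqrt{d/\min\{N,d\}},\qquad\|u_S\|\le C\sqrt{s/d}\,\|u\|. \tag{10}$$

The $o(1)$ terms are uniform in $U,V$ and $v$.

*Proof.* Fix a unit vector $v=v^0$ and let $v^i=(I-\gamma a_ia_i^{\mathrm T})v^{i-1}$. Write

$$a_i=g_i\,v^{i-1}/\|v^{i-1}\|+\xi_i.$$

Here $\xi_i$ is the image of $\zeta_i\in\mathbb R^{d-1}$ under an isometry onto $(v^{i-1})^\perp$ determined by the past. All the $g_i$ and $\zeta_i$ are independent standard Gaussians. Outside an event of probability $e^{-9s}$, for all $i,k\le n$,

$$\begin{gathered}g_i^2\le Cs,\qquad d/2\le\|\xi_i\|^2\le2d,\\ \sum_{i\le k}g_i^2=k+O(n\eta),\qquad\sum_{i\le k}g_i^2\|\xi_i\|^2=d\,(k+O(n\eta)).\end{gathered} \tag{11}$$

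This follows from (F1), $s=o(d)$ and $n\le d^2\le e^{2s}$. For the last estimate, condition on the $g_i$. Since $\sum g_i^4\le Csn$, the deviation is at most $C(s\sqrt{nd}+s^2)=O(dn\eta)$.

Put $p_i=\prod_{j\le i}(1-\gamma g_j^2)$ and $\tilde v^i=v^i/p_i$. Then

$$\tilde v^i=\tilde v^{i-1}-\chi_i\xi_i,\qquad\chi_i=\frac{\gamma g_i\|\tilde v^{i-1}\|}{1-\gamma g_i^2},\qquad\xi_i\perp\tilde v^{i-1}.$$

On (11), both $\gamma g_i^2$ and $\gamma^2g_i^2\|\xi_i\|^2$ are $O(\theta\eta^2)=o(\eta)$. Taking logarithms gives

$$p_n=e^{-h(1+O(\eta))},\qquad\|\tilde v^n\|^2=\prod_{i=1}^n\Big(1+\frac{\gamma^2g_i^2\|\xi_i\|^2}{(1-\gamma g_i^2)^2}\Big)=e^{\theta(1+O(\eta))}.$$

Thus $\|Pv\|^2=\alpha^2e^\theta(1+O(\theta\eta))$. Since $\theta e^\theta\le(1+\theta)(e^\theta-1)$, this proves (8) for the fixed $v$.

By orthogonality,

$$\sum_i\chi_i^2\le\frac2d(\|\tilde v^n\|^2-1)\le\frac3d(e^\theta-1).$$

For a fixed unit vector $v'$, apply (F4) after revealing all the $g_i$. Outside a further event of probability $e^{-9s}$, we get $|\langle v',\tilde v^n-v\rangle|\le C\sqrt{s(e^\theta-1)/d}$. Also,

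$$|p_n-\alpha|\le C\alpha h\eta=C\alpha\sqrt{\theta s/d}\le C\beta\sqrt{s/d}.$$

The identity $(P-\alpha I)v=p_n(\tilde v^n-v)+(p_n-\alpha)v$ now bounds $|\langle v',(P-\alpha I)v\rangle|$ by $C\beta\sqrt{s/d}$. A union bound over at most $81^s$ pairs of net points proves (7) and (8).

Next take $U=V=\mathbb R^S$. Since $\alpha\sqrt{s/d}\le\beta\eta/(\gamma d)=o(\beta)$, estimate (7) gives $\|P_{SS}v\|^2=(\alpha^2+o(\beta^2))\|v\|^2$. Subtracting this from (8) proves (9).

For (10), assume $\sigma>0$. We have $u=u^n$, where

$$u^0=0,\qquad u^i=u^{i-1}-\gamma r_ia_i,\qquad r_i=\langle a_i,u^{i-1}\rangle-w_i.$$

Put $Y_i=\|u^i\|^2+\sigma^2$. Decompose $(a_i,w_i/\sigma)\in\mathbb R^{d+1}$ along $(u^{i-1},-\sigma)$ as above. Then $r_i=g_i\sqrt{Y_{i-1}}$ and $\|a_i\|^2\le g_i^2+\|\xi_i\|^2$, and (11) again applies. Using $2\gamma|r_iw_i|\le\nu r_i^2/n+\gamma^2nw_i^2/\nu$, we obtain

$$Y_i\le e^{\psi_i}Y_{i-1}+\frac{\gamma^2nw_i^2}\nu,\qquad\psi_i=g_i^2\Big(\gamma^2(g_i^2+\|\xi_i\|^2)-2\gamma+\frac\nu n\Big).$$

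We may assume $\|w\|^2\le2n\sigma^2$. By (11) and $s/d\le\eta$,

$$Y_n\le\sigma^2(1+2h^2/\nu)\exp\big((\theta-2h)_++2\nu+C\theta\eta\big).$$

If $\theta\le1$, this gives $\|u\|^2\le C\theta\sigma^2\le C\beta^2\sigma^2$. If $\theta>1$, it gives $\|u\|\le C\sigma(h/\nu)\max\{1,\beta\}$, and in this case $\max\{\nu,\beta\}\ge1/2$. Either way, $\|u\|\le Ch\sigma\max\{1,\beta/\nu\}$, which is the first bound in (10). The second holds because the law of $u$ is rotation invariant. ∎

The identity in the next lemma is the classical link between Kaczmarz passes and successive over-relaxation [12].

**Lemma 2.** Let $B$ be an $m\times d$ standard Gaussian matrix with rows $b_i^{\mathrm T}$, where $m\le d$. Fix an order. Let $\Lambda_{ij}=\langle b_i,b_j\rangle$ if $j$ precedes $i$, and $\Lambda_{ij}=0$ otherwise. A pass over $(B,y)$ is the map

$$x\mapsto x-\gamma B^{\mathrm T}M(Bx-y),\qquad M=(I+\gamma\Lambda)^{-1}.$$

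With probability at least $1-Ce^{-m/2}$, the singular values of $B$ lie within $2\sqrt m$ of $\sqrt d$, and $\|\Lambda\|\le C\sqrt{md}$.

*Proof.* The vector $r$ of residuals met during the pass satisfies $r=Bx-y-\gamma\Lambda r$, which gives the identity. The singular values are controlled by (F2).

For fixed unit vectors $p,q$, list the rows in the given order and write $p^{\mathrm T}\Lambda q=\sum_ip_i\langle b_i,\sum_{j<i}q_jb_j\rangle$. The increments are conditionally Gaussian, with total variance at most $\|B\|^2$. Apply (F4) with $V_0=9d$, and then (F3). ∎

**Proof of Theorem 1.** We use a dynamic form of the witness construction of [5]: we run the algorithm on $S$ and check that no other coordinate enters.

Put $\tau_t=h\lambda_t$ and $R_t=(1+\delta)\sqrt s\,\tau_t/\nu$, with $\delta\le1/4$. Define

$$\bar v_0=-x_S^\circ,\qquad\bar v_{t+1}=\mathrm{soft}_{\tau_t}(x_S^\circ+P_{t,SS}\bar v_t+u_{t,S})-x_S^\circ,$$

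$$b_t=(P_{t,S^cS}\bar v_t+u_{t,S^c})/\tau_t.$$

If $\|b_t\|_\infty\le1$ for all $t<T$, then by induction $x_t-x^\circ$ is supported on $S$ and equals $\bar v_t$ there. It therefore suffices to prove this bound together with $\|\bar v_t\|\le R_t$.

By (5), Lemma 1 holds w.h.p. in all $T$ epochs. In particular,

$$\|P_{t,SS}-\alpha I\|\le C\nu\sqrt{s/N}=o(\nu). \tag{12}$$

Also, $\|u_t\|\le(C/C_1)\tau_t\sqrt{d/\ell}$ and $\|u_{t,S}\|=o(\tau_t\sqrt s)$. We have $\|\bar v_0\|\le R_0$. Soft thresholding moves each coordinate by at most $\tau_t$, so inductively

$$\|\bar v_{t+1}\|\le\Big(1-\nu+\frac\nu{1+\delta}+o(\nu)\Big)R_t\le(1-\delta\nu/2)R_t\le R_{t+1}.$$

The same estimates give $\|\bar v_{t+1}-\bar v_t\|\le3\nu R_t$. By (9), for $\delta$ small and $C_1$ large,

$$\|b_t\|\le(1+\delta+o(1))\sqrt{\frac{ds}N}+\frac C{C_1}\sqrt{\frac d\ell}\le(1-2\delta)\sqrt{\frac d{2\ell}}.$$

Let $Q$ be an independent uniform rotation of $\mathbb R^{S^c}$. By (R), the sequence $(b_t)$ has the law of $(Qb_t)$. Condition on data satisfying the bounds above. Then (F5) gives

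$$\mathbb P_Q(\|Qb_t\|_\infty>1-\delta)\le2de^{-(1+\delta)\ell}. \tag{13}$$

If $\ell=\log(dT)$, or if $\nu$ is bounded away from zero, a union bound over $t$ finishes the proof.

It remains to treat $\nu\to0$ when the order is fixed or $\gamma=O(1/d)$. Define $b_t'$ like $b_t$, with $(P_0,u_0)$ in place of $(P_t,u_t)$. For a fixed order, $b_t'=b_t$. If $\gamma=O(1/d)$, then $\theta\to0$, $n/d\to0$ and $\beta\sim\sqrt\theta$. Lemma 2 then gives $\|M_t-I\|\le C\sqrt\theta$ in every epoch w.h.p., and hence

$$\|b_t-b_t'\|\le\frac{C\gamma\sqrt{d\theta}\,\|A_S\bar v_t-w\|}{\tau_t}\le\frac{C\theta(R_t+\sigma)}{\tau_t}=o(\sqrt{d/\ell}).$$

In both cases, the bound on $\bar v_{t+1}-\bar v_t$ and the inequality $1\le\tau_t/\tau_{t+1}\le1+\nu$ give $\|b'_{t+1}-b_t'\|\le C\nu\sqrt{d/\ell}$.

By (F5), w.h.p. each of these at most $2d$ difference vectors $b$ satisfies $\|Qb\|_\infty\le3\sqrt{\ell/d}\,\|b\|$. Therefore

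$$\|Q(b_t-b_{t'})\|_\infty\le C_2\nu|t-t'|+o(1).$$

Apply (13) only at the multiples of $\lceil\delta/(2C_2\nu)\rceil$. There are $O(1+\nu T)$ of them, so the total failure probability is $O(e^{-\delta\ell})$. At every other epoch, $\|Qb_t\|_\infty\le1-\delta/2+o(1)$. ∎

To cover arbitrarily large steps in the converse, we need one more estimate.

**Lemma 3.** Let Assumption 1 hold and $N=O(s)$. Put $\bar\nu=\min\{\nu,\sqrt{n/d}\}$. With probability $1-o(1/d)$, all $v\in\mathbb R^S$ satisfy

$$\bar\nu\|v\|+\|(P_{SS}-I)v\|\le\tfrac12\sqrt s\,\|P_{S^cS}v\|_\infty.$$

*Proof.* We first show that, for some constant $K$,

$$\bar\nu\|v\|+\|(P_{SS}-I)v\|\le K\sqrt{s/d}\,\|P_{S^cS}v\|. \tag{14}$$

*Case 1: $\theta\eta\to0$.* Use (7), (9) and $\nu=\beta\sqrt{N/d}$.

In the other two cases, we cut the pass into $J$ consecutive blocks. Let $v_j$ be the image of $v$ after $j$ blocks. Conditionally on the earlier blocks, $v_{j-1}$ ranges over a fixed subspace $V$ of dimension at most $s$. The total failure probability will be at most $CJe^{-4s}=O(d^{-2})$.

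*Case 2: $\theta\eta\ge c$ and $\theta\eta^2\to0$.* Here $\theta\to\infty$ and $(\gamma d)^2\ge cd/\sqrt{ns}\to\infty$. Take $J=\lfloor\theta\rfloor$ nearly equal blocks. Their lengths are much larger than $s$, and their parameters satisfy $\theta_j\to1$ and $h_j\to0$. Lemma 1 gives

$$\|v_j\|\ge\tfrac32\|v_{j-1}\|,\qquad\|(v_j-e^{-h_j}v_{j-1})_S\|\le C\sqrt{s/d}\,\|v_j\|.$$

Summing a geometric series yields $\|(P_{SS}-\alpha I)v\|\le C\sqrt{s/d}\,\|Pv\|$. Since $n\le C\theta^2s$, we also have

$$\nu\|v\|\le\sqrt{\theta n/d}\,(2/3)^J\|Pv\|\le C\sqrt{s/d}\,\|Pv\|.$$

*Case 3: $\theta\eta^2=\gamma^2sd\ge c$.* Take $J=\lfloor n/(25s)\rfloor$ blocks with lengths in $[25s,50s]$. Consider a block $B$ and put $\Delta=v_j-v_{j-1}=-\gamma B^{\mathrm T}MBv_{j-1}$. By (F2), $\|Bv_{j-1}\|\ge\sqrt s\,\|v_{j-1}\|$. Lemma 2 then gives

$$\|\Delta\|\ge\frac{\gamma\sqrt{sd}}{2(1+C\gamma\sqrt{sd})}\|v_{j-1}\|\ge c\|v_{j-1}\|.$$

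The vector $\Delta$ lies in the row space of $B$. By (F2), its projections onto $V$ and $\mathbb R^S$ therefore have norm at most $C\sqrt{s/d}\,\|\Delta\|$. It follows that $\|v_j\|^2\ge\|v_{j-1}\|^2+\frac12\|\Delta\|^2$, so the norms grow geometrically. Summing gives $\|(P_{SS}-I)v\|\le C\sqrt{s/d}\,\|Pv\|$. Moreover,

$$\sqrt{n/d}\,\|v\|\le C\sqrt{Js/d}\,(1+c)^{-J}\|Pv\|\le C\sqrt{s/d}\,\|Pv\|.$$

In Cases 2 and 3 we have $J\to\infty$, so $\|P_{SS}v\|=o(\|Pv\|)$. Thus $\|Pv\|\le2\|P_{S^cS}v\|$, and (14) follows.

By (R), we may regard the range of $P_{S^cS}$ as contained in the range of a $(d-s)\times s$ standard Gaussian matrix $G$. There is $c'>0$ such that, for a fixed unit vector $q$, at least $c'd$ entries of $Gq$ exceed $4K+1$, except with probability $e^{-c'd}$.

Take a union bound over a $\sqrt{c'}/2$-net, which has size $e^{O(s)}$, and use $\|G\|\le2\sqrt d$. With probability at least $1-e^{-cd}$, every unit $q$ then satisfies

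$$\|Gq\|_\infty\ge4K\ge2K\|Gq\|/\sqrt d.$$

Combining this with (14) proves the lemma. ∎

**Proof of Theorem 2.** Put $z=\operatorname{sign}x_S^\circ$, $\tau=h\lambda$ and $v_t=(x_t-x^\circ)_S$. A run with correct signs satisfies

$$v_{t+1}=P_{t,SS}v_t-\tau z,\qquad\|P_{t,S^cS}v_t\|_\infty\le\tau\qquad(0\le t<W). \tag{15}$$

We contradict (15) on events that do not depend on $(x_0,\lambda)$.

Suppose first that $N=O(s)$. By Lemma 3, w.h.p., for all $t<W$,

$$\|v_t\|\le\frac{\tau\sqrt s}{2\bar\nu},\qquad\langle z,v_{t+1}-v_t\rangle\le-\frac{\tau s}2.$$

Summing over $0\le t\le W-2$ gives $W-1\le2/\bar\nu$, contrary to the definition of $W$.

Suppose next that $N/s\to\infty$. Then (9) and (12) hold w.h.p. for all $t<W$. Define $q_0=0$ and $q_{t+1}=P_{t,SS}q_t-z$, and put $m=W-1$. Since $\|P_{t,SS}\|\le1-\nu/2$, we have $\|q_t\|\le2\sqrt s/\nu$. By (12), $\|q_{t+1}-\alpha q_t+z\|=o(\sqrt s)$. As $\alpha^m\to0$, it follows that

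$$\|q_m\|=(1+o(1))\sqrt s/\nu.$$

Hence $b=P_{m,S^cS}q_m$ has norm $(1+o(1))\sqrt{ds/N}$. Its direction is uniform by (R). By (F5), w.h.p.,

$$\|b\|_\infty=(1+o(1))\sqrt{2s\log d/N}\ge\sqrt{2/(2-\kappa)}-o(1). \tag{16}$$

On the other hand, (15) and (9) at $t=0$ give $\|v_0\|\le2\tau\sqrt d/\beta$. Also, $\|v_m-\tau q_m\|\le(1-\nu/2)^m\|v_0\|\le d^{-2}\|v_0\|$. Using (15) and (9) at $t=m$, we get $\|b\|_\infty\le1+4d^{-3/2}$. This contradicts (16). ∎

**Proof of Corollary 1.** Since $h^2=\theta\cdot n/d$, the Cauchy–Schwarz inequality applied to the exponential series gives $(e^h-1)^2\le(e^\theta-1)(e^{n/d}-1)$. Thus

$$N\le d(e^{n/d}-1),\qquad\text{with equality at }\gamma=1/d.$$

For (a), apply Theorem 1 with margin $\kappa/2$, $\lambda_0=\|x^\circ\|/\sqrt s$ and $\lambda=\min_{j\in S}|x_j^\circ|/(4(1+h)\sqrt s)$. The weight reaches $\lambda$ after $O(\nu^{-1}\log d)$ epochs, and $\ell\sim\log d$ by Remark 2. For (b), apply Theorem 2 from epoch $t_0$.

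For (c), the optimality conditions of (1) require $\|A_{S^c}^{\mathrm T}A_S(A_S^{\mathrm T}A_S)^{-1}z\|_\infty\le1$, whatever $\lambda>0$ is. Given $A_S$, the $d-s$ entries are independent centered Gaussians. By (F2), their common variance is $(1+o(1))s/n$ w.h.p., so their maximum exceeds one w.h.p. ∎

## 4 Theoretical analysis of IPG-RR algorithm

We first show that the $k$ passes amount to a perturbed full gradient step of length one.

**Lemma 4.** Put $\zeta=\mu\sqrt{n/d}$. Under the hypotheses of Theorem 3, with probability at least $1-CkTe^{-n/2}$, every round satisfies

$$\hat x_t=x_t-\tfrac1nA^{\mathrm T}(I+E_t)(Ax_t-y)+\Delta_t,\qquad\|E_t\|\le Ck\zeta,\quad\|\Delta_t\|\le C\gamma d\,\bar e_t.$$

*Proof.* The hypotheses give $\mu\ge1$ and $k\zeta\le c$. Put $G=AA^{\mathrm T}$. By Lemma 2, $G=d(I+O(\zeta))$ and $M_j=I+O(\zeta)$ for every pass $j$, in operator norm. An exact pass therefore multiplies the residual $Ax-y$ by

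$$I-\gamma GM_j=-\mu(I+O(\zeta)).$$

Since $k$ is odd, $k$ passes multiply it by $H=-\mu^k(I+O(k\zeta))$. The total displacement lies in the row space of $A$, so it equals $-A^{\mathrm T}G^{-1}(I-H)(Ax_t-y)$. As $1+\mu^k=d/n$, we have $G^{-1}(I-H)=\frac1n(I+O(k\zeta))$.

A gradient error $e$ adds $-\gamma e$ to the iterate. Apply the identity of Lemma 2 to the remaining rows of that pass, whose matrix $\Lambda$ is a submatrix of the full one. These rows amplify the perturbation by at most $1+2\gamma\|A\|^2\le C\mu$.

The linear part of each later pass fixes $\ker A$ and maps $A^{\mathrm T}\rho$ to $A^{\mathrm T}(I-\gamma M_jG)\rho$. Together, the later passes amplify by at most $C\mu^{k-1}$. Summing over the errors gives $\|\Delta_t\|\le C\gamma\mu^kn\bar e_t\le C\gamma d\,\bar e_t$. ∎

**Proof of Theorem 3.** What remains is a restricted isometry argument of the standard kind. If $n\ge Cs\log(ed/s)$, then with probability at least $1-2e^{-cn}$, all $2s$-sparse $v$ satisfy $|\frac1n\|Av\|^2-\|v\|^2|\le\|v\|^2/200$ [10, Chapter 9]. Define

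$$\Phi(v)=\|v\|+\|v\|_1/\sqrt s,\qquad\|g\|_{(s)}=\max_{|I|\le s}\|g_I\|.$$

Sorting the entries of $v$ by magnitude writes it as a sum of $s$-sparse vectors whose norms total at most $\Phi(v)$. Hence $\langle g,v\rangle\le\|g\|_{(s)}\Phi(v)$.

Put $v_t=x_t-x^\circ$ and $g_t=\hat x_t-x^\circ$. The same decomposition and Lemma 4 give

$$\|g_t\|_{(s)}\le\Big(\frac1{200}+2\|E_t\|\Big)\Phi(v_t)+C'\Big(\frac{\|w\|}{\sqrt n}+\gamma d\,\bar e_t\Big).$$

For small $c$, the coefficient of $\Phi(v_t)$ is at most $1/80$.

Let $r=\sqrt s\,\lambda_t$ and assume $\Phi(v_t)\le20r$, which holds at $t=0$. Taking $C$ in (4) large gives $\|g_t\|_{(s)}\le r/2$ and $2\varepsilon_t\le r^2$.

Write $a=\|v_{t+1}\|$ and $b=\|v_{t+1}\|_1/\sqrt s$. Sparsity of $x^\circ$ gives $\|x^\circ\|_1-\|x_{t+1}\|_1\le\sqrt s\,(2a-b)$. Comparing the proximal objective at $x_{t+1}$ and at $x^\circ$, we obtain

$$\tfrac12a^2\le\tfrac r2(a+b)+r(2a-b)+\varepsilon_t.$$

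Therefore $r(a+b)\le6ra-a^2+2\varepsilon_t\le10r^2$. This gives $\Phi(v_{t+1})\le10\sqrt s\,\lambda_t\le20\sqrt s\,\lambda_{t+1}$, which proves the claimed bound and closes the induction. ∎

## 5 Numerical illustration

Table 2 evaluates formula (2); it is not a simulation. Each entry is the asymptotic ratio between the largest sparsity identified by PG-RR and the largest identified by the Lasso. The gain is greatest at the Kaczmarz step $1/d$. At the stability limit $2/d$ we have $N=d\tanh(n/d)<n$, so the gain is lost before the passes become unstable.

**Table 2** The ratio $N/n$.

| $n/d$ | $\gamma d=1/2$ | $\gamma d=1$ | $\gamma d=2$ | $\gamma d=3$ |
|---|---|---|---|---|
| 1/4 | 1.10 | 1.14 | 0.98 | 0.59 |
| 1/2 | 1.21 | 1.30 | 0.92 | 0.27 |
| 1 | 1.48 | 1.72 | 0.76 | 0.045 |
| 2 | 2.28 | 3.19 | 0.48 | 0.001 |

## 6 Conclusion

Postponing the proximal operator to the end of an epoch changes the estimator that PG-RR computes. For Gaussian measurements and the best step size, it lowers the sign recovery threshold from $2s\log d$ to $d\log(1+2s\log d/d)$. Postponing the operator for three epochs gives a dimension-free linear rate that tolerates inexact computation.

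Our proofs use one Gaussian row per component, so block sensors and correlated designs are not covered. The exact constant under fresh reshuffling also remains open when $\gamma d\to\infty$ and $n$ is polynomially smaller than $d$.
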